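\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\numberwithin{table}{section}
\numberwithin{algorithm}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
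\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bW}{\bm{W}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{CorrHash: W-Type Regularized Deep Hashing\\ without Spurious Local Minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep hashing learns short binary codes for similarity search by relaxing the bits to real numbers, adding a W-shaped penalty, and running a local method. The existing theory of this procedure ends at stationarity. It shows neither that the outputs become binary nor that the codes retrieve correctly. In this paper, we prove both after changing the pairwise loss to the expected retrieval cost under correlated Gaussian rounding. Suppose that some unknown embedding, of any dimension, separates the similar from the dissimilar pairs among $n$ samples by an angular gap $\gamma$. We first show that an arbitrarily small $\ell_1$ W-regularizer makes every local minimizer over the outputs exactly binary. We then average the loss over noise levels and obtain a smooth objective with no spurious second-order stationary points: with $\mathcal{O}(\gamma^{-2}\log n)$ bits, each such point is nearly binary and classifies every labeled pair correctly. This code length is optimal up to a constant factor, even among all binary codes. The second result holds for any backbone whose features express the embedding linearly, tolerates violations of the gap, and applies to the population risk. Consequently, perturbed stochastic gradient descent learns accurate codes for unseen data with polynomial oracle complexity. In contrast, the optimal $d$-bit codes for the usual pairwise cross-entropy loss can be confined to $2d$ codewords, however many classes there are.
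\end{abstract}

\noindent\textbf{Keywords:} deep hashing, W-type regularization, nonconvex optimization, second-order stationarity, randomized rounding, oracle complexity.

\noindent\textbf{MSC codes:} 90C26, 90C27, 65K05, 68T07, 68P20

\section{Introduction}
A hashing system stores each image as a word in $\{-1,1\}^d$ and answers a query with the words nearest to it in Hamming distance. Learning such codes from pairs labeled similar or dissimilar is a discrete problem. Many deep hashing methods~\cite{liu2016,zhu2016,li2016} replace it by the continuous problem
\begin{equation}\label{P0}
\min_{\bx}\ f(\bx)+h(\calD(\bx)),\tag{P0}
\end{equation}
where $\calD(\bx)\in\RR^{n\times d}$ collects the network outputs and $f$ is a pairwise loss. The function $h$ is a W-type regularizer, which vanishes exactly at binary matrices. The main example is the $\ell_1$ W-regularizer $h=\lambda Q_1$, where
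\[
Q_1(\bU):=\sum_{i,j}\bigl||u_{ij}|-1\bigr|
\]
is the quantization error. The codes are the signs of the trained outputs.

Li, Wang, and Cui~\cite{dualhash} recently gave a complexity analysis of this model. Their DualHash algorithms find an $\varepsilon$-KKT point of a convexified reformulation with $\mathcal{O}(\varepsilon^{-4})$ or $\mathcal{O}(\varepsilon^{-3})$ stochastic gradients. Such a point is near-stationary for Problem~\eqref{P0} up to a structural error proportional to $\sqrt{Q_1}$. Their analysis gives no bound on $Q_1$, and retrieval accuracy is assessed by experiment.

A finer stationarity analysis of the same model cannot close this gap. A large $\lambda$ makes the solutions binary, but it also turns every binary matrix into a local minimizer over the outputs. For losses that depend on inner products, there are useless local minimizers for every $\lambda>0$. For the pairwise cross-entropy, even the globally optimal codes can merge most of the classes (Proposition~\ref{prop:standard}). We therefore keep the form of Problem~\eqref{P0} and ask how its loss should be chosen.

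\subsection{Contributions}
We assume that there are unit vectors, one per sample, whose angles are smaller on similar pairs than on dissimilar pairs by a gap $\pi\gamma$. This covers single-label and multi-label data, and any similarity that a binary code of any length realizes with a gap. The vectors are unknown, and our objectives use only the two angle thresholds. The first question concerns the quantization error.
\begin{quote}
\textbf{(RQ1)} \emph{Can a W-type regularizer of arbitrarily small weight force the outputs to be binary?}
\end{quote}

We answer \textbf{(RQ1)} affirmatively with the \emph{correlated rounding loss}. This is the expected retrieval cost when the two outputs of a pair are rounded with Gaussian noise whose correlation depends on the label. The unknown vectors define an elliptic operator for which this loss is superharmonic. As a result, for all but finitely many $\lambda>0$, every local minimizer has $Q_1=0$ (Theorem~\ref{thm:binary}). Those no higher than the zero output also retrieve well. Poor local minimizers may remain at higher objective values, which leads to the second question.
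\begin{quote}
\textbf{(RQ2)} \emph{Is there a pairwise objective all of whose local minimizers give accurate codes, at the optimal code length?}
\end{quote}

Our main result, Theorem~\ref{thm:main}, answers \textbf{(RQ2)}. We average the loss over noise levels and smooth the regularizer. Every approximate second-order stationary point then meets the guarantee that random hyperplanes would give \emph{if the unknown vectors were available}. On a training set, $\mathcal{O}(\gamma^{-2}\log n)$ bits suffice for every local minimizer to classify every labeled pair correctly (Corollary~\ref{cor:perfect}). In the worst case, no code is shorter by more than a constant factor (Proposition~\ref{prop:length}).

The theorem allows any distribution of pairs, and its bound grows linearly with the violation of the gap. This yields \emph{CorrHash}, a perturbed stochastic gradient method with a polynomial oracle complexity for the test error (Theorem~\ref{thm:complexity}). Table~\ref{tab} compares these guarantees with those of~\cite{dualhash}.

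\begin{table}[t]
\centering\small
\caption{Guarantees for W-type regularized deep hashing.}\label{tab}
\begin{tabular}{llll}
\toprule
\textbf{Result}&\textbf{Points covered}&\textbf{Quantization error}&\textbf{Retrieval}\\
\midrule
DualHash~\cite{dualhash}&KKT points&no bound&no bound\\
Theorem~\ref{thm:binary}&all local minimizers&zero&exact if $J_1(\bU)\le J_1(\bm0)$\\
Corollary~\ref{cor:perfect}&all second-order points&arbitrarily small&exact\\
\bottomrule
\end{tabular}

\smallskip
\parbox{.92\linewidth}{\footnotesize\textbf{Notes}: The last two rows concern separable training sets, $\mathcal{O}(\gamma^{-2}\log n)$ bits, and the losses and parameters of Section~\ref{sec:opt}.}
\end{table}

\subsection{Related Work}
\paragraph{Optimization in Deep Hashing} Pairwise losses are combined with quantization penalties in~\cite{liu2016,zhu2016,li2016} and with continuation in~\cite{cao2017}. Complexity results for related nonsmooth problems concern stationarity~\cite{tian2022,yao2024,jin2026,kornowski2026}. We are not aware of an earlier bound on the retrieval error of all local minimizers of a hashing objective for general similarity labels.

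\paragraph{Hyperplane Codes and Gaussian Rounding} Random hyperplanes turn known unit vectors into bits whose disagreement probability is proportional to the angle~\cite{gw1995,charikar2002}; see~\cite{yi2015} for the resulting code lengths. One can therefore learn an embedding by convex optimization and hash it afterwards, as in~\cite{kulis2009}. This two-stage route already attains our code length. Our contribution is that local optimization of the $d$ hash functions themselves attains it. Rounding by a diffusion driven by a known semidefinite solution was studied by Abbasi-Zadeh et al.~\cite{sticky}, and the diffusion behind Theorem~\ref{thm:binary} is that of Eldan and Naor~\cite{eldan}. The identities for the bivariate normal distribution that we use are classical. Mossel and Neeman~\cite{mossel} used the associated semidefiniteness property to study noise stability.

\paragraph{Nonconvex Landscapes and Local Search} Second-order stationary points of low-rank factorizations solve certain semidefinite programs exactly~\cite{boumal} or approximately~\cite{mei}, and a related argument yields Johnson--Lindenstrauss maps~\cite{tsikouras}. Those results produce real vectors. Like Mei et al.~\cite{mei}, we test the Hessian in a random direction built from a comparison solution. Grover~\cite{grover} used a discrete Laplacian to show that local optima of several problems are better than average. Averaging an objective along rays to improve its stationary points comes from non-oblivious local search~\cite{filmus,zhang2022}. Our averaging weight solves a Poisson equation for the Ornstein--Uhlenbeck process, as in Stein's method~\cite{barbour}.

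\smallskip
\noindent\textbf{Notations.}\quad Vectors and matrices are bold, and $\|\cdot\|$ is the Euclidean or Frobenius norm. Higher derivatives carry the operator norm. We write $d_H$ for the Hamming distance, $[t]_+=\max\{t,0\}$, and $\sgn(0)=1$. Scalar functions act entrywise. The symbol $\widetilde{\mathcal{O}}$ hides polylogarithmic factors.

\section{Problem Formulation and Preliminaries}
\subsection{Preliminaries}
A point $\bW$ is an \emph{$(\varepsilon_1,\varepsilon_2)$-second-order stationary point} of a $C^2$ function $J$ if
\[
\|\nabla J(\bW)\|\le\varepsilon_1,\qquad \nabla^2J(\bW)\succeq-\varepsilon_2\bm I.
\]
Local minimizers satisfy this with $\varepsilon_1=\varepsilon_2=0$.

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. For $|\rho|<1$, let $\Phi_\rho$ and $\varphi_\rho$ be those of a pair $(g,g')$ of standard normal variables with correlation $\rho$. Define
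\begin{equation}\label{eq:p}
p_\rho(z,z'):=\mathbb{P}\bigl(\sgn(z+g)\ne\sgn(z'+g')\bigr)=\Phi(z)+\Phi(z')-2\Phi_\rho(z,z').
\end{equation}
Sheppard's formula states that $p_\rho(0,0)=\arccos(\rho)/\pi$.

\subsection{Deep Hashing Model}
The data are triples $\xi=(\ba,\ba',s)$ drawn from a distribution $\mathcal P$. Here $\ba,\ba'\in\RR^q$ are the backbone features of two images, with $\|\ba\|,\|\ba'\|\le1$. The label is $s=+1$ for a similar pair and $s=-1$ for a dissimilar pair. A \emph{training set} is the case in which $\mathcal P$ is uniform on $N$ labeled pairs of distinct indices from $\{1,\dots,n\}$, and every index occurs in some pair.

A hash layer $\bW\in\RR^{d\times q}$ produces the pre-activation $\bz=\bW\ba$, the output $\bu=2\Phi(\bz)-\bm1$, and the code $\sgn(\bz)$. Given costs $c_\pm:\{0,\dots,d\}\to[0,1]$, the \emph{retrieval risk} and the \emph{quantization error per bit} are
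\[
\calR(\bW):=\EE\,c_s\bigl(d_H(\sgn\bz,\sgn\bz')\bigr),\qquad
Q(\bW):=\frac1{2d}\,\EE\sum_{j=1}^d\bigl(2-|u_j|-|u'_j|\bigr).
\]
The following assumption is in force throughout.
\begin{assumption}\label{ass}
There is $\Lambda>0$ such that $0\le s\bigl(c_s(k+1)-c_s(k)\bigr)\le\Lambda/d$ for $s=\pm1$ and $0\le k<d$.
\end{assumption}

Fix thresholds $-1<\rho_-<\rho_+<1$ and set
\[
\theta_\pm:=\frac{\arccos\rho_\pm}{\pi},\qquad\gamma:=\theta_--\theta_+,\qquad
\calR^*:=\EE\,c_s\bigl(\operatorname{Bin}(d,\theta_s)\bigr).
\]
Thus $\calR^*$ is the risk of $d$ random hyperplanes applied to unit vectors with inner product $\rho_s$. We use two costs, both based on the Hamming radius $\tau:=d(\theta_++\theta_-)/2$.
\begin{itemize}
\item The \emph{error cost} is $c_+(k)=1_{\{k>\tau\}}$, $c_-(k)=1_{\{k\le\tau\}}$. Its risk is the probability of misclassifying a pair. It has $\Lambda=d$ and $\calR^*\le e^{-d\gamma^2/2}$.
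\item The \emph{ramp cost} is $c_s(k)=\min\{1,[1+4s(k-\tau)/(\gamma d)]_+\}$. It dominates the error cost, and has $\Lambda=4/\gamma$ and $\calR^*\le e^{-d\gamma^2/8}$.
\end{itemize}
Both bounds on $\calR^*$ follow from Hoeffding's inequality.

\subsection{Separability}
\begin{definition}[Separability and defect]
A training set is \emph{$(\rho_+,\rho_-)$-separable} if there are unit vectors $\bv_1,\dots,\bv_n$, in any dimension, with $s(\langle\bv_i,\bv_k\rangle-\rho_s)\ge0$ for every pair $(i,k)$ with label $s$. It is \emph{strictly separable} if all these inequalities can be made strict.

For a general $\mathcal P$ and a matrix $\bA$ with $q$ columns, put $\bv=\bA\ba$ and $\bv'=\bA\ba'$. The \emph{defect} of $\bA$ is
\[
\Gamma(\bA):=\EE\Biggl[\frac{\bigl[s\bigl(\rho_s\frac{\|\bv\|^2+\|\bv'\|^2}{2}-\langle\bv,\bv'\rangle\bigr)\bigr]_+}{\sqrt{1-\rho_s^2}}+\bigl|\|\bv\|^2-1\bigr|+\bigl|\|\bv'\|^2-1\bigr|\Biggr].
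\]
\end{definition}
For unit vectors the defect is a hinge loss. A separable training set with linearly independent features admits a matrix $\bA$ with $\Gamma(\bA)=0$.

\begin{example}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item \emph{Multi-label data.} Suppose that each image has between $1$ and $k$ labels, where $k\ge2$, and that images are similar when they share a label. The normalized label vectors give $(1/k,0)$-separability, with $\gamma\ge1/(\pi k)$.
\item \emph{Long codes.} Suppose that some binary code has relative distance at most $\alpha$ on similar pairs and at least $\beta$ on dissimilar pairs, where $0<\alpha<\beta<1$. Its normalized codewords give $(1-2\alpha,1-2\beta)$-separability, with $\gamma\ge2(\beta-\alpha)/\pi$.
\item \emph{Rankings.} Suppose that the samples are split into queries and database items, and that each pair joins a query $i$ to an item $k$. Let unit vectors satisfy $s(\langle\bv_i,\bv_k\rangle-t_i)\ge2\beta$, with $0<\beta<1$ and query-dependent thresholds $t_i\in[-1,1]$. The vectors $(\bv_i,-t_i,\sqrt{1-t_i^2})/\sqrt2$ and $(\bv_k,1,0)/\sqrt2$ give $(\beta,-\beta)$-separability.
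\end{enumerate}
\end{example}

\section{Correlated Rounding and Optimality Guarantees}\label{sec:opt}
\subsection{The Loss and Its Curvature}
\begin{definition}[Correlated rounding loss]
Let $(g_j,g_j')$, $j=1,\dots,d$, be independent pairs of standard normal variables with correlation $\rho_s$. Define
\[
\ell_s(\bz,\bz'):=\EE_{\bg,\bg'}\,c_s\bigl(d_H(\sgn(\bz+\bg),\sgn(\bz'+\bg'))\bigr).
\]
We write $\ell_\xi(\bW):=\ell_s(\bW\ba,\bW\ba')$ and $L(\bW):=\EE\,\ell_\xi(\bW)$.
\end{definition}
The rounded vector $\sgn(\bz+\bg)$ has mean $\bu$, and $L(\bm0)=\calR^*$. Each pair has its own noise, and these noises need not come from one joint distribution on all samples. Hence $L(\bm0)$ is small whether or not a good code exists. Separability enters through the curvature of $L$.

For $\bA\in\RR^{m\times q}$, let $\bG\in\RR^{d\times m}$ have independent standard normal entries, and define
\[
\Delta_{\bA}F(\bW):=\EE_{\bG}\,\nabla^2F(\bW)[\bG\bA,\bG\bA].
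\]
The next lemma is proved in Appendix~\ref{app:curv}.
\begin{lemma}\label{lem:curv}
For all $\bW$ and $\bA$,
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\Delta_{\bA}L(\bW)+\langle\bW,\nabla L(\bW)\rangle\le\Lambda\,\Gamma(\bA)$;
\item $|\calR(\bW)-L(\bW)|\le\Lambda\,Q(\bW)$.
\end{enumerate}
\end{lemma}
The loss does not depend on $\bA$, yet (a) holds for all $\bA$ simultaneously. The reason is that the costs are monotone, so a pair whose vectors lie beyond its threshold contributes a term of the favorable sign.

\subsection{Exact Binarization with the $\ell_1$ W-Regularizer}
Consider a training set, and regard $L$ as a function of the output matrix $\bU\in[-1,1]^{n\times d}$ through $z_{ij}=\Phi^{-1}((1+u_{ij})/2)\in[-\infty,\infty]$. This function is continuous on the cube, and at a binary matrix $\bB$ it equals the risk $\calR(\bB)$ of that code. Problem~\eqref{P0} becomes
\begin{equation}\label{P1}
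\min_{\bU\in[-1,1]^{n\times d}}\ J_1(\bU):=L(\bU)+\lambda Q_1(\bU).\tag{P1}
\end{equation}
Let $\mathcal E$ be the finite set of numbers $|\calR(\bB)-\calR(\bB')|/2$, where the binary matrices $\bB$ and $\bB'$ differ in one entry. The following theorem is proved in Appendix~\ref{app:binary}.

\begin{theorem}[Exact binarization]\label{thm:binary}
Let the training set be strictly $(\rho_+,\rho_-)$-separable, and let $\lambda>0$ with $\lambda\notin\mathcal E$. Then every local minimizer $\bU$ of Problem~\eqref{P1} is binary. If also $J_1(\bU)\le J_1(\bm0)$, then $\calR(\bU)\le\calR^*+\lambda nd$.

In particular, take the error cost, $d\ge2\gamma^{-2}\ln(2N)$, and any $0<\lambda<1/(2Nnd)$. Then every local minimizer is binary, and those with $J_1(\bU)\le J_1(\bm0)$ classify all $N$ pairs correctly.
\end{theorem}

The last condition holds for any descent method started from the zero output. The proof perturbs only the nonbinary entries of $\bU$. It therefore also covers local minimizers over $\bW$ when the features are linearly independent and $\bu_i$ is obtained by clipping $\bW\ba_i$ to $[-1,1]^d$.

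\subsection{Guarantees at All Second-Order Stationary Points}
We return to a general $\mathcal P$ and remove the condition on the objective value. Replacing $\bW$ by $t\bW$ multiplies the rounding noise by $1/t$. For $R\ge1$, we average over these noise levels:
\begin{equation}\label{eq:LR}
L_R(\bW):=\int_0^1\frac{L(t\bW)-\calR^*}{t\,(1+R^2t^2)}\,dt.
\end{equation}
This is still the expectation of a pairwise loss. The regularizer is $H(\bW):=\EE\,h_\xi(\bW)$, where
\[
h_\xi(\bW):=\frac1{2d}\sum_{j=1}^d\bigl(\psi(z_j)+\psi(z_j')\bigr),\qquad
\psi(z):=\frac1R\exp\Bigl(-\frac{\sqrt{1+z^2}}{R}\Bigr).
\]
As a function of the output $u$, the penalty $\psi$ is even, peaks at $0$, and decreases to zero at $\pm1$. It is thus W-shaped, although, unlike the regularizers in~\cite{dualhash}, its central peak is smooth. With weight decay $\mu>0$, we obtain
\begin{equation}\label{P2}
\min_{\bW\in\RR^{d\times q}}\ J_2(\bW):=L_R(\bW)+\frac\mu2\|\bW\|^2+4\Lambda H(\bW).\tag{P2}
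\end{equation}
By Lemma~\ref{lem:smooth}, $J_2$ is smooth and coercive, so it has minimizers. Our main theorem is proved in Appendix~\ref{app:main}.

\begin{theorem}[No spurious second-order stationary points]\label{thm:main}
Let $\bW$ be any $(\varepsilon_1,\varepsilon_2)$-second-order stationary point of Problem~\eqref{P2}. Then, for every matrix $\bA$ with $q$ columns,
\begin{equation}\label{eq:main}
\calR(\bW)+\Lambda Q(\bW)\le\calR^*+\Lambda(3+\ln R)\,\Gamma(\bA)+\frac{8\Lambda}{R}+(\mu+\varepsilon_2)R^2d\|\bA\|^2+\frac{\varepsilon_1^2}{4\mu}.
\end{equation}
\end{theorem}

The left-hand side consists of the risk of the binary codes and the quantization error. The last three terms can be made arbitrarily small by choosing $R$, then $\mu$, and then the tolerances. For a training set we obtain exact retrieval.

\begin{corollary}\label{cor:perfect}
Consider a training set with $\Gamma(\bA)=0$ for some $\bA$, for instance a separable one with linearly independent features. Let $\varepsilon\in(0,1]$, and take the error cost with
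\[
d\ge\frac{2}{\gamma^2}\ln\frac{6N}{\varepsilon},\qquad R=\frac{48dN}{\varepsilon},\qquad 0<\mu\le\frac{\varepsilon}{6NR^2d\|\bA\|^2}.
\]
Then every $(0,0)$-second-order stationary point of Problem~\eqref{P2}, and hence every local minimizer, classifies all $N$ pairs correctly. Its output matrix satisfies $Q_1(\bU)\le\varepsilon$.
\end{corollary}

\begin{remark}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item The backbone may be trained together with $\bW$. A joint local minimizer is a local minimizer in $\bW$, so \eqref{eq:main} holds with the learned features. If a skip connection feeds fixed features to the hash layer, as in~\cite{shamir}, we may take $\bA$ to read only those. The bound is then independent of the other weights.
\item The Hessian condition is needed. Since $J_2$ is even, $\bW=\bm0$ is first-order stationary, and it gives every image the same code.
\end{enumerate}
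\end{remark}

\section{CorrHash: A Stochastic Hashing Algorithm}
Differentiating \eqref{eq:LR} gives $\nabla L_R(\bW)=\int_0^1(\nabla L)(t\bW)(1+R^2t^2)^{-1}dt$. Draw $\xi\sim\mathcal P$ and, independently, $t\in[0,1]$ with density proportional to $(1+R^2t^2)^{-1}$. Then
\begin{equation}\label{eq:oracle}
\widetilde\nabla J_2(\bW;\xi,t):=\frac{\arctan R}{R}\,(\nabla\ell_\xi)(t\bW)+\mu\bW+4\Lambda\nabla h_\xi(\bW)
\end{equation}
is an unbiased estimator of $\nabla J_2(\bW)$.

The noisy Hamming distance is a sum of independent Bernoulli variables with means \eqref{eq:p}. Dynamic programming and reverse differentiation therefore evaluate \eqref{eq:oracle} with $\mathcal{O}(qd+d^2)$ operations and $\mathcal{O}(d)$ evaluations of normal distribution functions. Algorithm~\ref{alg} applies the perturbed stochastic gradient method of~\cite{jin2021} to this estimator.

\begin{algorithm}[ht]
\caption{CorrHash}\label{alg}
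\begin{algorithmic}[1]
\STATE \textbf{Initialize:} $\bW^0=\bm0$; step size $\eta$, noise level $\nu$, horizon $T$, validation size $V$.
\FOR{$k=0,\dots,T-1$}
\STATE Draw $(\xi_k,t_k)$ and a matrix $\bm Z^k$ with independent standard normal entries.
\STATE Update $\bW^{k+1}=\bW^k-\eta\bigl(\widetilde\nabla J_2(\bW^k;\xi_k,t_k)+\nu\bm Z^k\bigr)$.
\ENDFOR
\STATE \textbf{Output:} the iterate $\widehat\bW$ with the smallest empirical value of $\calR+\Lambda Q$ on $V$ fresh pairs.
\end{algorithmic}
\end{algorithm}

\section{Complexity Analysis}
\subsection{Oracle Complexity of CorrHash}
Given $\varepsilon\in(0,1)$ and a norm bound $M\ge1$, we use the ramp cost and set
\begin{equation}\label{eq:param}
d=\Bigl\lceil\frac{8}{\gamma^2}\ln\frac5\varepsilon\Bigr\rceil,\qquad\Lambda=\frac4\gamma,\qquad R=\frac{40\Lambda}{\varepsilon},\qquad\mu=\frac{\varepsilon}{10R^2dM^2}.
\end{equation}
Hidden constants may depend on $\bar\rho:=\max\{|\rho_+|,|\rho_-|\}$. The proof of the next theorem is in Appendix~\ref{app:complexity}.

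\begin{theorem}[Oracle complexity of CorrHash]\label{thm:complexity}
Under \eqref{eq:param}, for every $\delta\in(0,1)$ there are $\eta$, $\nu$,
\[
T=\widetilde{\mathcal{O}}\bigl(M^{16}\gamma^{-20}\varepsilon^{-12}\bigr),\qquad\text{and}\qquad V=\widetilde{\mathcal{O}}\bigl(\gamma^{-2}\varepsilon^{-2}\bigr)
\]
such that, with probability at least $1-\delta$,
\[
\calR(\widehat\bW)+\Lambda Q(\widehat\bW)\le\varepsilon+\frac{4(3+\ln R)}{\gamma}\inf_{\|\bA\|\le M}\Gamma(\bA).
\]
\end{theorem}
Here $\calR(\widehat\bW)$ bounds the probability that the codes misclassify a new pair from $\mathcal P$. The complexity is independent of the number of images and polylogarithmic in $q$ and $1/\delta$. The exponents come from a general-purpose method, and we do not claim that they are sharp.

\subsection{Optimality of the Code Length}
A counting argument, given in Appendix~\ref{app:length}, shows that the code length in Corollary~\ref{cor:perfect} is optimal up to a constant factor.
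\begin{proposition}\label{prop:length}
Let $k\ge2$ and $m\ge k^2$ be integers. There is a $(k^{-1/2},0)$-separable training set with $m$ queries, $m$ database items, and $N=m^2$ pairs that has the following property. Any $d$-bit code that places each query strictly closer to its similar items than to its dissimilar items has
\[
d\ge\frac{\log_2N}{8\pi^2\gamma^2}.
\]
\end{proposition}

\subsection{Comparison with Inner-Product Losses}
Pairwise losses in deep hashing commonly have the form $\sum\chi_s(\langle\bu_i,\bu_k\rangle)$, summed over the labeled pairs. The weighted cross-entropy is $\chi_s(t)=w_s\ln(1+e^{-s\kappa t})$ with $w_\pm,\kappa>0$. It includes the losses of~\cite{zhu2016,li2016,cao2017,dualhash} on single-label data. The next result, proved in Appendix~\ref{app:standard}, treats the outputs as free variables.
\begin{proposition}\label{prop:standard}\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
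\item There is a training set with $n=N=8$, strictly separable for all thresholds, with the following property. For all differentiable $\chi_\pm$, every even $d$, and every $\lambda>0$, the loss plus $\lambda Q_1$ has a binary strict local minimizer at which every Hamming radius misclassifies half of the pairs.
\item Let $d$ be a power of two and let $C$ be a multiple of $2d$. Take $C$ classes of equal size, with all pairs labeled by class membership. Every minimizer of the weighted cross-entropy over binary codes uses exactly $2d$ codewords, each shared by $C/(2d)$ classes.
\end{enumerate}
\end{proposition}
A W-type regularizer vanishes on all binary matrices. When $C>2d$ in (b), no such regularizer can therefore make a global minimizer both binary and correct. With two images per class, this happens even at $d=n/8$, whereas Corollary~\ref{cor:perfect} needs only $d=\mathcal{O}(\log n)$.

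\section{Conclusion}
With the correlated rounding loss, an arbitrarily weak $\ell_1$ W-regularizer binarizes every local minimizer on strictly separable data. After averaging over noise levels and smoothing the regularizer, every second-order stationary point gives accurate codes of optimal length, and a stochastic gradient method reaches this accuracy with polynomially many samples. The guarantees treat $\rho_\pm$ as hyperparameters and compare with linear read-outs of the backbone features. They do not describe how a backbone learns good features, and we have not evaluated the new loss experimentally.

\begin{thebibliography}{99}\small
\bibitem{sticky} S. Abbasi-Zadeh, N. Bansal, G. Guruganesh, A. Nikolov, R. Schwartz, and M. Singh, \emph{Sticky Brownian rounding and its applications to constraint satisfaction problems}, in SODA, 2020.
\bibitem{barbour} A. D. Barbour, \emph{Stein's method for diffusion approximations}, Probab. Theory Related Fields, 84 (1990).
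\bibitem{boumal} N. Boumal, V. Voroninski, and A. S. Bandeira, \emph{The non-convex Burer--Monteiro approach works on smooth semidefinite programs}, in NeurIPS, 2016.
\bibitem{cao2017} Z. Cao, M. Long, J. Wang, and P. S. Yu, \emph{HashNet: Deep learning to hash by continuation}, in ICCV, 2017.
\bibitem{charikar2002} M. Charikar, \emph{Similarity estimation techniques from rounding algorithms}, in STOC, 2002.
\bibitem{ehler} M. Ehler and K. A. Okoudjou, \emph{Minimization of the probabilistic $p$-frame potential}, J. Statist. Plann. Inference, 142 (2012).
\bibitem{eldan} R. Eldan and A. Naor, \emph{Krivine diffusions attain the Goemans--Williamson approximation ratio}, arXiv:1906.10615, 2019.
\bibitem{filmus} Y. Filmus and J. Ward, \emph{Monotone submodular maximization over a matroid via non-oblivious local search}, SIAM J. Comput., 43 (2014).
\bibitem{gt} D. Gilbarg and N. S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, Springer, 2001.
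\bibitem{gw1995} M. X. Goemans and D. P. Williamson, \emph{Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming}, J. ACM, 42 (1995).
\bibitem{grover} L. K. Grover, \emph{Local search and the local structure of NP-complete problems}, Oper. Res. Lett., 12 (1992).
\bibitem{jin2021} C. Jin, P. Netrapalli, R. Ge, S. M. Kakade, and M. I. Jordan, \emph{On nonconvex optimization for machine learning: Gradients, stochasticity, and saddle points}, J. ACM, 68 (2021).
\bibitem{jin2026} L. Jin, X. Wang, and X. Chen, \emph{A sequential regularized piecewise affine algorithm for nonconvex nonsmooth multicomposite optimization in RNN training}, arXiv:2609.18325, 2026.
\bibitem{kornowski2026} G. Kornowski, \emph{The complexity of finding stationary points in nonsmooth nonconvex optimization}, arXiv:2609.17780, 2026.
\bibitem{kulis2009} B. Kulis, P. Jain, and K. Grauman, \emph{Fast similarity search for learned metrics}, IEEE Trans. Pattern Anal. Mach. Intell., 31 (2009).
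\bibitem{dualhash} L. Li, X. Wang, and C. Cui, \emph{DualHash: Stochastic primal-dual algorithms for W-type regularized deep hashing}, arXiv:2510.18218, 2025.
\bibitem{li2016} W.-J. Li, S. Wang, and W.-C. Kang, \emph{Feature learning based deep supervised hashing with pairwise labels}, in IJCAI, 2016.
\bibitem{liu2016} H. Liu, R. Wang, S. Shan, and X. Chen, \emph{Deep supervised hashing for fast image retrieval}, in CVPR, 2016.
\bibitem{mei} S. Mei, T. Misiakiewicz, A. Montanari, and R. I. Oliveira, \emph{Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality}, in COLT, 2017.
\bibitem{mossel} E. Mossel and J. Neeman, \emph{Robust optimality of Gaussian noise stability}, J. Eur. Math. Soc., 17 (2015).
\bibitem{shamir} O. Shamir, \emph{Are ResNets provably better than linear predictors?}, in NeurIPS, 2018.
\bibitem{tian2022} L. Tian, K. Zhou, and A. M.-C. So, \emph{On the finite-time complexity and practical computation of approximate stationarity concepts of Lipschitz functions}, in ICML, 2022.
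\bibitem{tsikouras} N. Tsikouras, C. Caramanis, and C. Tzamos, \emph{Optimization can learn Johnson Lindenstrauss embeddings}, in NeurIPS, 2024.
\bibitem{yao2024} Y. Yao, Q. Lin, and T. Yang, \emph{A note on complexity for two classes of structured non-smooth non-convex compositional optimization}, arXiv:2411.14342, 2024.
\bibitem{yi2015} X. Yi, C. Caramanis, and E. Price, \emph{Binary embedding: Fundamental limits and fast algorithm}, in ICML, 2015.
\bibitem{zhang2022} Q. Zhang, Z. Deng, Z. Chen, H. Hu, and Y. Yang, \emph{Stochastic continuous submodular maximization: Boosting via non-oblivious function}, in ICML, 2022.
\bibitem{zhu2016} H. Zhu, M. Long, J. Wang, and Y. Cao, \emph{Deep hashing network for efficient similarity retrieval}, in AAAI, 2016.
\end{thebibliography}

\appendix
\section*{Appendix}
\section{Proofs of the Loss and Optimality Properties}
\subsection{Smoothness and Coercivity}
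The following bounds justify differentiation under the expectations and integrals below.
\begin{lemma}\label{lem:smooth}
Let $K:=\sqrt{2/(1-\bar\rho)}$, where $\bar\rho=\max\{|\rho_+|,|\rho_-|\}$. For all $\xi$ and $\bW$, and for $k=1,2,3$,
\[
\|\nabla^k\ell_\xi(\bW)\|\le\sqrt{k!}\,K^k,\qquad\|\nabla^kh_\xi(\bW)\|\le\frac{7}{R^2\sqrt d}.
\]
Moreover, $J_2$ is $C^3$ and coercive, and $\inf J_2\ge-\frac32-\ln(1+K/\sqrt\mu)$.
\end{lemma}
\begin{proof}
Write $\ell_s(\bm y)=\EE\,b(\bm y+\bm S^{1/2}\bm\zeta)$, where $0\le b\le1$, the vector $\bm\zeta$ is standard normal in $\RR^{2d}$, and $\bm S\succeq(1-\bar\rho)\bm I$. For a direction $\bm e\ne\bm0$, put $\bm w=\bm S^{-1/2}\bm e$. Differentiating the Gaussian density shows that the $k$-th derivative of $\ell_s$ along $\bm e$ is
\[
\|\bm w\|^k\,\EE\bigl[b(\bm y+\bm S^{1/2}\bm\zeta)\operatorname{He}_k(\langle\bm\zeta,\bm w\rangle/\|\bm w\|)\bigr].
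\]
The Hermite polynomial $\operatorname{He}_k$ has second moment $k!$, and the map $\bW\mapsto(\bW\ba,\bW\ba')$ has norm at most $\sqrt2$. This proves the first bound, since a symmetric multilinear form on a Euclidean space attains its norm on the diagonal.

Let $r=\sqrt{1+z^2}$. Then $r'=z/r$, $r''=r^{-3}$, $|r'''|\le3$, and
\begin{equation}\label{eq:psi}
\begin{gathered}
R^2\psi'=-r'e^{-r/R},\qquad R^2\psi''=\Bigl(-r^{-3}+\frac{(r')^2}{R}\Bigr)e^{-r/R},\\
R^2\psi'''=\Bigl(-r'''+\frac{3r'r''}{R}-\frac{(r')^3}{R^2}\Bigr)e^{-r/R}.
\end{gathered}
\end{equation}
These are bounded in absolute value by $1$, $1$, and $7$, which gives the second bound. For $k\ge1$, the $k$-th derivative of the integrand in \eqref{eq:LR} is $t^{k-1}(\nabla^kL)(t\bW)/(1+R^2t^2)$. It is bounded, so $J_2$ is $C^3$.

Finally, $|L(t\bW)-\calR^*|\le\min\{1,Kt\|\bW\|\}$ yields
\[
L_R(\bW)\ge-1-\ln(1+K\|\bW\|)\ge-1-\ln(1+K/\sqrt\mu)-\sqrt\mu\|\bW\|.
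\]
Adding $\frac\mu2\|\bW\|^2$ and using $H\ge0$ proves the remaining claims.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:curv}}\label{app:curv}
\begin{proof}
\emph{Part (a).} Differentiating \eqref{eq:p} gives
\[
\partial_1p_\rho(z,z')=\varphi(z)\Bigl(1-2\Phi\Bigl(\frac{z'-\rho z}{\sqrt{1-\rho^2}}\Bigr)\Bigr).
\]
Hence $|z\,\partial_1p_\rho|\le|z|\varphi(z)\le1$, and likewise $|z'\partial_2p_\rho|\le1$. Differentiating again and using symmetry, we obtain
\begin{equation}\label{eq:ident}
\partial_1^2p_\rho+z\,\partial_1p_\rho=\partial_2^2p_\rho+z'\partial_2p_\rho=2\rho\,\varphi_\rho,\qquad\partial_1\partial_2p_\rho=-2\varphi_\rho.
\end{equation}

For independent Bernoulli variables $X_j$ with means $p_j$, define $C_s(p_1,\dots,p_d):=\EE\,c_s(\sum_jX_j)$. This function is affine in each $p_j$, and Assumption~\ref{ass} gives
\begin{equation}\label{eq:C}
0\le s\,\partial_jC_s\le\Lambda/d.
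\end{equation}
Since the bits are rounded independently, $\ell_s(\bz,\bz')=C_s(p_1,\dots,p_d)$ with $p_j=p_{\rho_s}(z_j,z_j')$.

Fix $\xi$ and write $\alpha=\|\bv\|^2$, $\alpha'=\|\bv'\|^2$, and $\beta=\langle\bv,\bv'\rangle$. The direction $\bG\bA$ moves $(\bz,\bz')$ by $(\bG\bv,\bG\bv')$, and the rows of $\bG$ are independent. Thus, on functions of $(\bz,\bz')$, the operator $\Delta_{\bA}+\langle\bW,\nabla\rangle$ equals $\sum_j\mathcal T_j$, where
\[
\mathcal T_j:=\alpha\,\partial_{z_j}^2+\alpha'\partial_{z_j'}^2+2\beta\,\partial_{z_j}\partial_{z_j'}+z_j\partial_{z_j}+z_j'\partial_{z_j'}.
\]
The operator $\mathcal T_j$ involves only bit $j$, and $C_s$ is affine in $p_j$. Therefore $\mathcal T_j\ell_s=(\partial_jC_s)\,\mathcal T_jp_j$. By \eqref{eq:ident},
\[
\mathcal T_jp_j=4\varphi_{\rho_s}(z_j,z_j')\Bigl(\rho_s\frac{\alpha+\alpha'}2-\beta\Bigr)+(1-\alpha)z_j\partial_1p_{\rho_s}+(1-\alpha')z_j'\partial_2p_{\rho_s}.
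\]
Using \eqref{eq:C} and $0\le4\varphi_\rho\le(1-\rho^2)^{-1/2}$, we conclude that
\[
\mathcal T_j\ell_s\le\frac\Lambda d\Biggl(\frac{\bigl[s\bigl(\rho_s\frac{\alpha+\alpha'}2-\beta\bigr)\bigr]_+}{\sqrt{1-\rho_s^2}}+|\alpha-1|+|\alpha'-1|\Biggr).
\]
Summing over $j$ and averaging over $\xi$ proves (a).

\emph{Part (b).} The noise changes the sign of $z_j$ with probability $\Phi(-|z_j|)=(1-|u_j|)/2$. The expected number of changed bits in a random pair is therefore $dQ(\bW)$. Each change alters the cost by at most $\Lambda/d$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:binary}}\label{app:binary}
We use Hopf's strong minimum principle~\cite[Theorem~3.5]{gt}. Let $\mathcal A=\sum a_{ik}\partial_i\partial_k$ be uniformly elliptic with bounded coefficients on a connected open set. If a $C^2$ function $F$ satisfies $\mathcal AF\le0$ and attains its minimum in that set, then $F$ is constant.

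\begin{proof}
Let $\bU^*$ be a local minimizer, and suppose that $\calI:=\{(i,j):|u^*_{ij}|<1\}$ is nonempty. Let $\mathcal F$ be the open face of the cube on which the entries in $\calI$ range over $(-1,1)$ and the others agree with $\bU^*$. The function $L$ is real analytic on $\mathcal F$.

No entry of $\bU^*$ is zero, because a differentiable function minus $\lambda|t|$ has no local minimum at $t=0$. Near $\bU^*$ in $\mathcal F$, the objective therefore differs by a constant from
\[
F(\bU):=L(\bU)-\lambda\sum_{(i,j)\in\calI}\sgn(u^*_{ij})\,u_{ij}.
\]

Take the Gram matrix of strictly separating vectors and form a convex combination with the identity, giving the identity a small positive weight. The result is a positive definite matrix $\bm\Sigma$ with unit diagonal such that $s(\Sigma_{ik}-\rho_s)\ge0$ on all labeled pairs. Put $\omega_{ij}:=du_{ij}/dz_{ij}=2\varphi(z_{ij})$, and define on $\mathcal F$
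\[
\mathcal A:=\sum_{j=1}^d\mathcal A_j,\qquad
\mathcal A_j:=\sum_{i,k:\ (i,j),(k,j)\in\calI}\Sigma_{ik}\,\omega_{ij}\omega_{kj}\,\partial_{u_{ij}}\partial_{u_{kj}}.
\]
This operator is uniformly elliptic with bounded coefficients near $\bU^*$.

Fix a pair $(i,k)$ with label $s$, and let $p_j=p_{\rho_s}(z_{ij},z_{kj})$. If one of $u_{ij},u_{kj}$ is fixed at $\pm1$, then $p_j=(1-u_{ij}u_{kj})/2$ is affine in the other, so $\mathcal A_jp_j=0$. If both are free, the chain rule gives $\omega^2\partial_u^2=\partial_z^2+z\partial_z$. Hence, by \eqref{eq:ident},
\[
\mathcal A_jp_j=4\varphi_{\rho_s}(z_{ij},z_{kj})(\rho_s-\Sigma_{ik}).
\]
In both cases \eqref{eq:C} yields $\mathcal A_j\ell_s=(\partial_jC_s)\,\mathcal A_jp_j\le0$. Thus $\mathcal AF=\mathcal AL\le0$.

By Hopf's principle, $F$ is constant near $\bU^*$. By analyticity and continuity, it is constant on the closure of $\mathcal F$. Evaluating it at two adjacent vertices $\bB,\bB'$ of this face gives $|\calR(\bB)-\calR(\bB')|=2\lambda$, contrary to $\lambda\notin\mathcal E$. So $\bU^*$ is binary. The risk bound follows from $J_1(\bU^*)=\calR(\bU^*)$ and $J_1(\bm0)=\calR^*+\lambda nd$.

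For the error cost, the risk of a code is a multiple of $1/N$, so $\mathcal E$ consists of multiples of $1/(2N)$. The stated parameters give $\lambda\notin\mathcal E$ and $\calR^*+\lambda nd<1/N$, which proves the last claim.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:perfect}}\label{app:main}
We apply the Ornstein--Uhlenbeck generator
\[
\calG F(\bW):=R^2\Delta_{\bA}F(\bW)-\langle\bW,\nabla F(\bW)\rangle
\]
to each term of $J_2$.
\begin{lemma}\label{lem:gen}
For all $\bW$ and $\bA$,
\begin{align}
\calG L_R(\bW)&\le\calR^*-L(\bW)+\tfrac12\Lambda\ln(1+R^2)\,\Gamma(\bA),\label{eq:genL}\\
\calG H(\bW)&\le-\tfrac12Q(\bW)+\frac2R+\tfrac12\Gamma(\bA).\label{eq:genH}
\end{align}
\end{lemma}
\begin{proof}
Let $y(t):=L(t\bW)$, so that $ty'(t)=\langle t\bW,(\nabla L)(t\bW)\rangle$. Lemma~\ref{lem:curv}(a) at the point $t\bW$ gives
\[
\calG[L(t\,\cdot)](\bW)=R^2t^2(\Delta_{\bA}L)(t\bW)-ty'(t)\le R^2t^2\Lambda\Gamma(\bA)-t(1+R^2t^2)\,y'(t).
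\]
Divide by $t(1+R^2t^2)$ and integrate over $[0,1]$. The last term integrates to $y(0)-y(1)=\calR^*-L(\bW)$, and \eqref{eq:genL} follows.

For \eqref{eq:genH}, we use \eqref{eq:psi} with $1-r/R\le e^{-r/R}\le1$, $(r')^2=1-r^{-2}$, and $0\le zr'\le r$:
\[
R^2\psi''-z\psi'\le-r^{-3}+\frac{r^{-2}}R+\frac{1-r^{-2}}{R}+\frac{r}{R^2}e^{-r/R}\le-r^{-3}+\frac2R.
\]
Moreover, $1-|u|=2\Phi(-|z|)\le e^{-z^2/2}\le2r^{-3}$, because the maximum of $r^3e^{-z^2/2}$ is $3\sqrt3/e<2$. Since $R^2|\psi''|\le1$, we obtain
\[
\calG[\psi(z_j)]=R^2\|\bv\|^2\psi''(z_j)-z_j\psi'(z_j)\le-\frac{1-|u_j|}{2}+\frac2R+\bigl|\|\bv\|^2-1\bigr|.
\]
The same holds for $z_j'$. Averaging over the $2d$ entries and over $\xi$ proves \eqref{eq:genH}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\EE\|\bG\bA\|^2=d\|\bA\|^2$, second-order stationarity implies
\[
\calG J_2(\bW)\ge-\varepsilon_2R^2d\|\bA\|^2-\varepsilon_1\|\bW\|.
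\]
The weight decay satisfies $\calG[\frac\mu2\|\cdot\|^2](\bW)=\mu R^2d\|\bA\|^2-\mu\|\bW\|^2$. Together with Lemma~\ref{lem:gen} and $2+\frac12\ln(1+R^2)\le3+\ln R$, this gives
\[
\calG J_2(\bW)\le\calR^*-L(\bW)-2\Lambda Q(\bW)+\Lambda(3+\ln R)\Gamma(\bA)+\frac{8\Lambda}R+\mu R^2d\|\bA\|^2-\mu\|\bW\|^2.
\]
We compare the two bounds and use $\varepsilon_1\|\bW\|-\mu\|\bW\|^2\le\varepsilon_1^2/(4\mu)$. It follows that $L(\bW)+2\Lambda Q(\bW)$ is at most the right-hand side of \eqref{eq:main}. Lemma~\ref{lem:curv}(b) gives $\calR+\Lambda Q\le L+2\Lambda Q$, completing the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:perfect}]
Here $\Lambda=d$, and each of $\calR^*$, $8d/R$, and $\mu R^2d\|\bA\|^2$ is at most $\varepsilon/(6N)$. Theorem~\ref{thm:main} gives $\calR(\bW)+dQ(\bW)\le\varepsilon/(2N)$. The risk is a multiple of $1/N$, so it is zero. Every sample occurs in a pair, so $Q_1(\bU)\le2NdQ(\bW)\le\varepsilon$.
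\end{proof}

\section{Proofs for the Complexity Analysis}
\subsection{Proof of Theorem~\ref{thm:complexity}}\label{app:complexity}
We use the main theorem of Jin et al.\ on perturbed stochastic gradient descent, specialized to bounded noise.
\begin{proposition}[\cite{jin2021}]\label{prop:psgd}
Let $F$ have an $L_1$-Lipschitz gradient and an $L_2$-Lipschitz Hessian, with $F(\bW^0)-\inf F\le D$. Suppose that the stochastic gradient is unbiased, lies within $\sigma$ of $\nabla F$ almost surely, and is $\tilde L$-Lipschitz for each sample. Let $0<\varepsilon_1\le L_1^2/L_2$ and $\delta\in(0,1)$. There are a step size and a Gaussian noise level such that, with probability at least $1-\delta$, the method visits an $(\varepsilon_1,\sqrt{L_2\varepsilon_1})$-second-order stationary point within
\[
\widetilde{\mathcal{O}}\Bigl(\frac{L_1D}{\varepsilon_1^2}\Bigl(1+\frac{\sigma^2}{\varepsilon_1^2}+\frac{\tilde L^2}{L_1\sqrt{L_2\varepsilon_1}}\Bigr)\Bigr)
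\]
iterations. The hidden factor is polylogarithmic in the parameters, the dimension, and $1/\delta$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}]
For $k=1,2,3$, the integral $\int_0^1t^{k-1}(1+R^2t^2)^{-1}dt$ is at most $\pi/(2R)$, $\ln(1+R^2)/(2R^2)$, and $R^{-2}$, respectively. Under \eqref{eq:param}, we have $4\Lambda\le6\sqrt d$, $\mu\le R^{-2}$, and $J_2(\bm0)\le4\Lambda/R\le1$. By Lemma~\ref{lem:smooth}, the function $J_2$ and the estimator \eqref{eq:oracle} satisfy the hypotheses of Proposition~\ref{prop:psgd} with
\[
L_1=\frac{C_0\ln R}{R^2},\qquad L_2=\frac{C_0}{R^2},\qquad\sigma=\tilde L=\frac{C_0}{R},\qquad D=\frac52+\ln\Bigl(1+\frac K{\sqrt\mu}\Bigr),
\]
where $C_0\ge1$ depends only on $\bar\rho$.

Choose $\varepsilon_1=\mu^2/L_2$, so that $\varepsilon_2:=\sqrt{L_2\varepsilon_1}=\mu\le L_1$ and $\varepsilon_1\le\mu$. Put $m:=1/(\mu R^2)=10dM^2/\varepsilon$. Then $\varepsilon_1^{-1}=C_0R^2m^2$, and the iteration bound becomes
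\[
T=\widetilde{\mathcal{O}}(R^4m^8)=\widetilde{\mathcal{O}}(M^{16}\gamma^{-20}\varepsilon^{-12}).
\]
With probability at least $1-\delta/2$, some iterate is an $(\varepsilon_1,\varepsilon_2)$-second-order stationary point. For $\|\bA\|\le M$, each of the four terms in \eqref{eq:main} other than the defect term is at most $\varepsilon/5$. This iterate therefore satisfies the claimed bound with $4\varepsilon/5$ in place of $\varepsilon$.

The contribution of one pair to $\calR+\Lambda Q$ lies in $[0,1+\Lambda]$. Take $V=\lceil50(1+\Lambda)^2\varepsilon^{-2}\ln(4(T+1)/\delta)\rceil$. By Hoeffding's inequality and a union bound, all $T+1$ validation values are accurate to $\varepsilon/10$ with probability at least $1-\delta/2$. The selection step then loses at most $\varepsilon/5$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:length}}\label{app:length}
\begin{proof}
Give each query a set $S$ of $k$ similar items, and label its other $m-k$ pairs dissimilar. Represent item $j$ by the basis vector $\bm e_j$ and the query by $k^{-1/2}\sum_{j\in S}\bm e_j$. This shows that each of these $\binom mk^m$ training sets is $(k^{-1/2},0)$-separable.

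Let $d$ be the largest of their shortest admissible code lengths. After padding with constant bits, each has an admissible code of length $d$. The code determines the labels, since $S$ consists of the $k$ items nearest to the query. Thus
\[
2^{2md}\ge\binom mk^m\ge(m/k)^{km}\ge m^{km/2},
\]
so $d\ge\frac k8\log_2N$. Finally, $\gamma=\arcsin(k^{-1/2})/\pi\ge1/(\pi\sqrt k)$ gives $k\ge1/(\pi^2\gamma^2)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:standard}}\label{app:standard}
\begin{proof}
\emph{Part (a).} Take two disjoint $4$-cycles, one of similar pairs and one of dissimilar pairs. Equal vectors on the first and alternating opposite vectors on the second separate them strictly. Choose orthogonal $\bb,\bb'\in\{-1,1\}^d$, and let $\bB$ assign $\bb,\bb',-\bb,-\bb'$ around each cycle.

Every labeled pair has inner product zero, and the two neighbors of each sample have opposite codes. Hence the gradient of the loss vanishes at $\bB$. Near $\bB$, the regularizer equals $\lambda\sum_{i,j}|u_{ij}-b_{ij}|$, so $\bB$ is a strict local minimizer. All eight pairs are at distance $d/2$, so every radius misclassifies four of them.

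\emph{Part (b).} The argument follows the one for $p$-frame potentials with $p<2$~\cite{ehler}. Let $t_{ik}=\langle\bb_i,\bb_k\rangle$ and $\chi(t)=\ln(1+e^{\kappa t})$. We sum over ordered pairs and include the diagonal, which adds a constant. The loss becomes
\[
w_-\sum_{i,k}\chi(t_{ik})+\sum_{i,k\text{ in the same class}}\bigl(w_+\chi(-t_{ik})-w_-\chi(t_{ik})\bigr).
\]
The second summand is strictly decreasing in $t_{ik}$. The second sum is therefore minimal exactly when each class has a single codeword.

For the first sum, write $\chi(t)=\ln2+\kappa t/2+\ln\cosh(\kappa t/2)$. The function $x\mapsto\ln\cosh\sqrt x$ is strictly concave and vanishes at $0$. Hence, for $|t|\le d$,
\[
\ln\cosh(\kappa t/2)\ge\frac{t^2}{d^2}\ln\cosh(\kappa d/2),
\]
with equality exactly for $t\in\{0,\pm d\}$. In addition,
\[
\sum_{i,k}t_{ik}=\Bigl\|\sum_i\bb_i\Bigr\|^2\ge0,\qquad\sum_{i,k}t_{ik}^2=\|\bB^\top\bB\|^2\ge n^2d.
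\]
The last inequality is tight exactly when $\bB^\top\bB=n\bm I$.

All these bounds are attained together by assigning each row of a Hadamard matrix of order $d$, and each negated row, to $C/(2d)$ classes. Every minimizer must therefore attain them all, and so its codewords lie on mutually orthogonal lines. The identity $\bB^\top\bB=n\bm I$ forces $d$ lines with $n/d$ samples on each. The identity $\sum_i\bb_i=\bm0$ splits the samples on each line equally between its two codewords. This gives $2d$ codewords with $C/(2d)$ classes each.
\end{proof}

\end{document}
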